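# Time-uniform confidence bands for VC classes under arbitrary dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Vapnik–Chervonenkis theorem gives confidence bands over a class of events when the data are independent. We determine what it costs to demand coverage for every adapted process, while asking for small width only on well-behaved data. For every finite class $\mathcal A$ of VC dimension $d$ we construct such a band. On i.i.d. data from any unknown law, its width is the optimal $O(\sqrt{(d+\log\log t)/t})$ plus a term of order $\log\log|\mathcal A|/t$, the latter up to factors depending on $d$ and $\log t$. The same band shrinks on nonstationary data that are smooth with respect to an unknown measure. The doubly logarithmic term is necessary. For one infinite class of VC dimension two, no always valid band ever shrinks on uniform i.i.d. data.

## 1 Introduction

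Can a sample certify its own accuracy? Uniform convergence justifies choosing an event after seeing the data, but it assumes independence. Without that assumption it fails even for half-lines (Rakhlin et al., 2015). Mineiro and Howard (2023) responded with CDF bands that are "always valid and sometimes trivial" (AVAST): coverage is unconditional, and only the width depends on the data being benign.

We ask whether all of VC theory can be put on this footing. Fix $d\ge4$ and a small target width, and consider the hardest class with $N$ sets. A band that assumes independence needs $O(1)$ observations. Uniform convergence for all processes needs order $\log N$. We show that an always valid band needs $(\log\log N)^{1+o(1)}$ i.i.d. observations.

**Contributions**

1. Section 3.1 gives an always valid band for every finite VC class. On exchangeable data it has the optimal i.i.d. width plus a term doubly logarithmic in the class size. It also adapts to smoothness with respect to an unknown measure.
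2. Section 3.2 shows that the extra term is necessary, even when the law of the data is known. Finite VC dimension alone therefore does not suffice for AVAST inference.
3. Sections 3.3 and 3.4 treat countable classes, definable classes and bounded importance weights.

| Reference | Any dependence? | Class | Width on i.i.d. data |
|---|---|---|---|
| Classical VC theory (fixed $t$) | | VC | $\sqrt{d/t}$ |
| Alon et al., 2021 (fixed $t$) | ✓ | Littlestone | up to $\sqrt{\log\lvert\mathcal A\rvert/t}$ |
| Mineiro and Howard, 2023 | ✓ | half-lines | $\sqrt{\log t/t}$ for smooth laws |
| Hultberg et al., 2026 | ✓ | half-lines | $\sqrt{\log t/t}$ |
| This paper | ✓ | finite VC | $\sqrt{(d+\log\log t)/t}+\tilde O_d(\log\log\lvert\mathcal A\rvert/t)$ |

## 2 Problem Setting

Let $X_1,X_2,\dots\in\mathcal X$ be adapted to a filtration $(\mathcal F_t)$, and let $P_s$ be the law of $X_s$ given $\mathcal F_{s-1}$. For $A$ in a class $\mathcal A$, the target and its empirical estimate are
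$$\bar P_t(A)=\frac1t\sum_{s\le t}P_s(A),\qquad \hat P_t(A)=\frac1t\sum_{s\le t}1_{X_s\in A}.$$

**AVAST principle.** Fix $\alpha\in(0,1/2)$. A band $(L_t,U_t)$ computed from $X_{1:t}$ is *always valid* if, for every filtration and adapted process,
$$\mathbb P\big(\forall t,\ \forall A\in\mathcal A:\ L_t(A)\le\bar P_t(A)\le U_t(A)\big)\ge1-\alpha .$$
Its *width* is $\sup_A(U_t(A)-L_t(A))$.

**Additional notation.** Unless stated otherwise $\mathcal A$ is finite. Passing to its atoms, we take $\mathcal X$ finite too. Let $d,d_*\ge1$ bound the VC dimensions of $\mathcal A$ and its dual class. One can always take $d_*\le2^{d+1}$ (Assouad, 1983). Put
$$K=\big\lceil c_0\,d^6d_*^3\log\log(16|\mathcal A|)\big\rceil,\qquad \kappa_t=K\log(2t)+\log(1/\alpha).$$
Both $c_0$ and $c$ below are sufficiently large absolute constants, and $\lesssim$ hides an absolute constant. Let $\mathcal B=\{A\triangle A':A,A'\in\mathcal A\}$, and write
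$$N_{\tau,t}(B)=\sum_{\tau<s\le t}1_{X_s\in B},\qquad \Lambda_{\tau,t}(B)=\sum_{\tau<s\le t}P_s(B),\qquad S_{\tau,t}=N_{\tau,t}-\Lambda_{\tau,t}.$$

## 3 Derivations

### 3.1 Bounds for Finite Classes

For fixed $A$, $S_{0,t}(A)$ is a martingale. The obstacle to uniformity is that two sets can agree on every observation and still differ greatly under $\bar P_t$. We must bound $\Lambda_{\tau,t}(B)$, for all $B\in\mathcal B$, by something observable.

**Predictable envelopes.** The quantity $\Lambda_{\tau,t}(B)$ is the expected number of unobserved "ghost" points $y_s\sim P_s$ in $B$. We cover these ghosts by predictable sets that have short descriptions.

A *word* over a set $E$ is a string of at most $K$ letters, each a bit or an element of $E$. A *code* is a word over the indices $\{1,\dots,t\}$, which we keep distinct from bits. There are at most $(t+3)^K$ codes. Given a time $\tau$, points $x_{1:\tau}$, ghosts $y_{\tau+1:t}$ and a code $w$, form $w[s]$ by replacing each index $r$ with $x_r$ if $r\le\tau$, with $y_r$ if $\tau<r<s$, and with a blank otherwise.

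**Proposition 3.1.** *There are maps $\Gamma$ and $\Delta$ from strings to subsets of $\mathcal X$, depending only on $\mathcal A$, with the following property. For all $0\le\tau<t$, all $x_{1:t}$, all $y_{\tau+1:t}$ and all $B\in\mathcal B$, there are a code $w$ and a word $\sigma$ over $\{x_1,\dots,x_t\}$ such that, with $\Gamma_s=\Gamma(w[s])$:*

- *(a) $y_s\in B\setminus\Gamma_s$ for at most $K$ times $s\in(\tau,t]$;*
- *(b) $x_s\in\Gamma_s\setminus(B\cup\Delta(\sigma))$ for at most $K$ times $s\in(\tau,t]$;*
- *(c) $\Delta(\sigma)$ contains none of $x_1,\dots,x_\tau$.*

*Moreover, (d) $B$ agrees on $x_{1:t}$ with $\Delta(\sigma')$ for some word $\sigma'$ over $\{x_1,\dots,x_t\}$.*

*Proof.* See Appendix B.

The proof repeatedly rounds the class to one of square-root size, which takes about $\log\log|\mathcal A|$ levels. Choosing a new rounding whenever a ghost exposes an error would restart all coarser levels, and the costs would multiply. Instead we fix every rounding using $x_{1:\tau}$, and answer a ghost by enlarging the envelope. The costs of the levels then add.

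**The band.** Let $\mathcal D_t$ consist of the sets $\Delta(\sigma)$ for words $\sigma$ over $\{X_1,\dots,X_t\}$. Define the observable *surprise*
$$h_{\tau,t}=\max_{D\in\mathcal D_t}\big(N_{\tau,t}(D)-3N_{0,\tau}(D)\big).$$
It is nonnegative by (d) with $B=\emptyset$. Let $m,u,u_0$ range over $\{1,2,4,\dots\}$, and set
$$r'_t=c\sqrt{\frac{d+\log\log(16t)+\log(1/\alpha)}{t}}+\frac ct\Big(K\log^2(2t)+\sum_{m<t}h_{m,\,2m\wedge t}\Big),$$
$$H_t(u)=u+\frac{\kappa_tt}{u}+\sum_{0\le e<t/u}h_{eu,\,(e+1)u\wedge t},$$
$$r''_t=\frac ct\min_{u_0<2t}\Big(H_t(u_0)+\sum_{u_0\le u<2t}\sqrt{\kappa_t\,(t/u)\,H_t(u)}\Big).$$
The radius of the band is $r_t=\min(1,r'_t,r''_t)$.

**Theorem 3.2.** *The band $\hat P_t(A)\pm r_t$ is always valid.*

*Proof.* See Appendix C.

**Theorem 3.3.** *If $(X_t)$ is exchangeable, then with probability at least $1-\alpha$, for all $t$,*
$$r_t\lesssim\sqrt{\frac{d+\log\log(16t)+\log(1/\alpha)}{t}}+\frac{d^6d_*^3\,\log^2(2t)\,\log\log(16|\mathcal A|)}{t}.$$

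*Proof.* See Appendix D.

The first term is unavoidable even for bands that may assume independence. The whole price of unconditional coverage is thus the second term, up to a constant factor.

**Smoothed guarantee.** The same band also converges on nonstationary data.

**Theorem 3.4.** *Suppose $P_s\le\mu/\xi$ almost surely for all $s$, where the probability measure $\mu$ and $\xi\in(0,1]$ are fixed and unknown. Then with probability at least $1-\alpha$, for all $t$,*
$$r_t\lesssim\log(2t)\sqrt{\frac{\kappa_t}{\xi t}} .$$

*Proof.* See Appendix D.

### 3.2 Lower Bounds

**Theorem 3.5.** *For every $n\ge1$ there is a class on a finite set, with VC dimension at most $4$ and $\log\log(16|\mathcal A|)\le4n$, such that the following holds. On uniform i.i.d. data, with probability at least $0.95-2\alpha$, any given always valid band has width at least $0.49\min(1,n/t)$ for all $t$.*

**Theorem 3.6.** *There is a class of finite subsets of $[0,1]$, with VC dimension at most $2$, such that the following holds. On uniform i.i.d. data, with probability at least $1-2\alpha$, any given always valid band has width at least $1/2$ for all $t$.*

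*Proofs.* See Appendix E. In Theorem 3.6, bands are assumed Borel in the data and in the points of $A$, and probabilities are completed.

Theorem 3.5 matches the second term of Theorem 3.3 up to the factor $\log^2(2t)$. Taking the disjoint union of its classes gives a countable class of VC dimension at most four for which no rate holds uniformly over i.i.d. laws. The obstruction is therefore not a matter of measurability.

### 3.3 Extensions

**Countable classes.** Enumerate a countable VC class, and for each $i\ge1$ apply the band to its first $2^{2^i}$ sets at level $\alpha/(i(i+1))$. A set with a $b$-bit index then has $K\lesssim d^6d_*^3\log(2b)$. An Occam bound would charge it $b$.

**Definable classes.** Suppose $\mathcal A$ is a definable family in an o-minimal expansion of the real field, such as half-spaces or the decision regions of a fixed ReLU architecture. Write $\mathcal B=\{B_\theta\}$. O-minimal structures are distal, so they have strong honest definitions (Chernikov and Simon, 2015). That is, there are an integer $p$ and a definable family of parameter sets $C(z)$, $z\in\mathcal X^p$, with this property: for every $\theta$ and finite $E$ with $|E|\ge2$, some $z\in E^p$ has $\theta\in C(z)$, and all parameters in $C(z)$ give the same trace on $E$.

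Let $E$ consist of $x_{1:\tau}$ and two fixed points. Put $\Gamma=\bigcup_{\theta\in C(z)}B_\theta$ and $\Delta=\Gamma\setminus\bigcap_{\theta\in C(z)}B_\theta$. This gives (a)–(c), and the set $\Gamma$ built from the whole sample gives (d). Definable sets are Borel, and definable choice selects nets measurably. Hence Theorems 3.2 and 3.3 hold with $K\ge d$ a constant depending on the class, and with second term $K\log^2(2t)/t$.

### 3.4 Importance-Weighted Variant

Given adapted weights $W_s\in[0,w_{\max}]$, keep $X_s$ with probability $W_s/w_{\max}$. Otherwise replace it by a symbol belonging to no set, which raises $d_*$ by at most one. The band for the thinned process, multiplied by $w_{\max}$, covers the counterfactual target $t^{-1}\sum_{s\le t}\mathbb E[W_s1_{X_s\in A}\mid\mathcal F_{s-1}]$. If the pairs $(W_s,X_s)$ are exchangeable, Theorem 3.3 applies to the thinned process.

## 4 Related Work

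The target and the AVAST principle come from Mineiro and Howard (2023), who use a fixed grid on the line. Hultberg et al. (2026) use data-driven refinements instead. Their framework allows any index set, and they apply it to several kinds of distribution function. Theorem 3.6 shows that no framework can give shrinking bands for all VC classes. Brackets that are tight on early data and checked on later data also appear in *Two Histograms Can Match a Full Adaptive Log* (arXiv:2612.49703).

Worst-case martingale uniform convergence is governed by the Littlestone dimension (Rakhlin et al., 2015; Alon et al., 2021), which can be $\lfloor\log_2|\mathcal A|\rfloor$ when $d=1$. VC dimension suffices under ergodicity (Adams and Nobel, 2010) or smoothness (Haghtalab et al., 2021), but the resulting guarantees depend on those assumptions being true.

Several ingredients are borrowed.

- A doubly logarithmic recursion based on Haussler's packing bound was used for sample compression by Moran et al. (2015). There the dependence on class size was later removed (Moran and Yehudayoff, 2016). Here it cannot be.
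- Lemma B.1 uses reweighting in the manner of Chazelle and Welzl (1989).
- Lemma B.2 is a form of halving (Littlestone, 1988), and coding a learner by its mistake times is due to Ben-David et al. (2009).
- The chaining over time blocks in $r''_t$ follows Blanchard (2025). The final count in Appendix D is a coverability argument in the style of Xie et al. (2023).

## 5 Discussion

For fixed VC dimension, unconditional coverage costs a doubly logarithmic term in the class size. We have not determined the right dependence on $d$, or whether $d_*$ and the factor $\log^2t$ are needed. Our constants are large and the band is not computationally efficient. It also remains open to characterize the infinite classes that admit shrinking AVAST bands. They include the Littlestone classes and the definable classes, but not all VC classes.

## A Standard Tools

**(F1) Sauer–Shelah.** The class $\mathcal A$ has at most $(m+1)^d$ traces on $m$ points. Any $m$ of its members generate at most $(m+1)^{d_*}$ atoms.

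**(F2) Haussler (1995).** For every probability measure $\nu$ and $\varepsilon\in(0,1]$, $\mathcal A$ contains an $\varepsilon$-net for the distance $\nu(A\triangle A')$ of size at most $(30/\varepsilon)^d$.

Consequently every $V\subseteq\mathcal B$ contains an $\varepsilon$-net of itself of size at most $(120/\varepsilon)^{2d}$. Indeed, pairs from an $\varepsilon/4$-net of $\mathcal A$ cover $\mathcal B$ by balls of radius $\varepsilon/2$, and we keep one member of $V$ from each ball that meets $V$.

**(F3) Martingale bound.** Let $M$ be a martingale starting at zero, with increments in $[-2,2]$ and predictable variation $\langle M\rangle$. For $0<\lambda\le1/2$ and $\ell>0$, with probability at least $1-2e^{-\ell}$,
$$|M_t|\le\lambda\langle M\rangle_t+\ell/\lambda\quad\text{for all }t.$$
This is Ville's inequality applied to $\exp(\pm\lambda M_t-\lambda^2\langle M\rangle_t)$. These are supermartingales because $e^x\le1+x+x^2$ on $[-1,1]$.

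## B Proof of Proposition 3.1

Put $k=40d$ and $a=(k+1)d_*$. In B.1 and B.2, fix an integer $n\ge20a$ and a family $\mathcal G\subseteq\mathcal B$ with $|\mathcal G|\le n^k$. Let $Z$ be the set of atoms of $\mathcal G$, and identify each point with its atom. By (F1),
$$|Z|+1\le(2n^k+1)^{d_*}+1\le n^a .$$

### B.1 Two lemmas

**Lemma B.1 (rounding).** *For every nonempty $V\subseteq\mathcal G$ there is $\pi:V\to V$ with $|\pi(V)|\le n^{k/2}$ such that each $x\in Z$ lies in $\partial B:=B\triangle\pi(B)$ for at most $n^{-5}|V|$ members $B\in V$.*

*Proof.* Let $\varepsilon=n^{-5}/6$ and $r=\lceil\varepsilon^{-1}a\log n\rceil\le n^7$. If $|V|\le r$, take the identity. Otherwise split $V$ into $r$ batches of size at most $b=2|V|/r$, and give each atom weight $1$.

Process the batches in turn. Map the current batch to its nearest points in an $\varepsilon$-net of $V$ for the normalized weights. Then multiply the weight of each $x$ by $1+g(x)/b$, where $g(x)$ counts the members $B$ of the batch with $x\in\partial B$.

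Each batch multiplies the total weight by at most $1+\varepsilon$, so the final total is at most $n^ae^{\varepsilon r}\le e^{2\varepsilon r}$. Let $G(x)$ be the sum of $g(x)$ over batches. Since $1+z\ge2^z$ on $[0,1]$, the final weight of $x$ is at least $2^{G(x)/b}$. Hence $G(x)\le2\varepsilon rb/\log2\le n^{-5}|V|$.

Finally, (F2) and $n\ge720$ give $|\pi(V)|\le r(720n^5)^{2d}\le n^{7+12d}\le n^{k/2}$. ∎

Fix one such $\pi$ for each triple $(\mathcal G,n,V)$.

Next let $\mathcal R=(R_i)_{i\in I}$ be an indexed family of subsets of $Z$. For a tuple $z$ of atoms, let $I(z)$ be the set of $i$ such that $R_i$ contains every entry of $z$. Define
$$\mathrm{cl}_{\mathcal R}(z)=\{x\in Z:\ |I(z,x)|>|I(z)|/n\}.$$

**Lemma B.2 (pinning).** *Suppose $|I|\le n^p$ and $|R_i|\le\rho$ for all $i$. Then $|\mathrm{cl}_{\mathcal R}(z)|\le n\rho$ for all $z$. For every $i\in I$ and $E\subseteq Z$, some tuple $z$ of at most $p$ elements of $E$ satisfies $E\cap R_i\subseteq\mathrm{cl}_{\mathcal R}(z)$.*

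*Proof.* The size bound follows from $\sum_x|I(z,x)|\le\rho|I(z)|$. For the second claim, start from the empty tuple and append a point of $(E\cap R_i)\setminus\mathrm{cl}_{\mathcal R}(z)$ while one exists. Each step divides $|I(z)|$ by at least $n$ and keeps $i\in I(z)$. ∎

### B.2 One level

Call $x_{1:t}$ the *sample* and $x_{1:\tau}$ the *early points*. The *queries* are $y_{\tau+1},\dots,y_t,x_{\tau+1},\dots,x_t$, in this order.

The following procedure takes a target $B\in\mathcal G$ and keeps a tuple $v^*$ of $l$ recorded queries. It defines its sets for *every* tuple $v\in Z^l$, so that they can be rebuilt without knowing $v^*$. Initially $V=\mathcal G$.

1. **Start a pass.** Take $\pi$ and $\partial$ from Lemma B.1 for $V$. Set $l=0$, $v^*=()$ and $U(v^*)=V$. Rewind to the first query.

2. **Build the envelope.** Set $R_0(v)=Z$ for all $v\in Z^l$. For $j=0,\dots,a-1$ do the following.
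   - (i) Let $\mathcal R=(R_j(v))_{v\in Z^l}$. Choose a tuple $z$ of at most $ak$ sample points such that $T_j=\mathrm{cl}_{\mathcal R}(z)$ contains every sample point in $R_j(v^*)$.
   - (ii) Let $\mathcal T$ be the family of sets $\mathrm{cl}_{\mathcal R}(\zeta)$, indexed by all tuples $\zeta$ of at most $ak$ atoms. Choose a tuple $z'$ of at most $a^2k$ early points such that $T'_j=\mathrm{cl}_{\mathcal T}(z')$ contains every early point in $T_j$.
   - (iii) Let $V'=\{B'\in V:|\partial B'\cap T'_j|>n^{-4}|T'_j|\}$. If $B\in V'$, replace $V$ by $V'$ and go to step 1.
   - (iv) Otherwise delete $V'$ from every $U(v)$. Let $R_{j+1}(v)$ be the set of $x\in R_j(v)\cap T'_j$ that lie in $\partial B'$ for more than $n^{-l-1}|V|$ members $B'\in U(v)$.

   Then put $Q(v)=\bigcup_{j<a}(R_j(v)\setminus T'_j)$.

3. **Read queries** until one, say $q$, lies in $\partial B\setminus Q(v^*)$.
   - If none remains, output $\pi(V)$ and $\pi(B)$.
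   - Otherwise define, for all $v\in Z^l$ and $x\in Z$, $U(v,x)=\{B'\in U(v):x\in\partial B'\}$ if $x\notin Q(v)$, and $U(v,x)=\emptyset$ if $x\in Q(v)$. Append $q$ to $v^*$, increase $l$ by one, and go to step 2.

**Invariants.** We claim that throughout, for all $v\in Z^l$,
$$B\in U(v^*),\qquad |U(v)|\le n^{-l}|V|,\qquad |R_j(v)|\le n^{-j}|Z|. \tag{1}$$
The first holds by construction. The first two give $l\le k$. So $\mathcal R$ has at most $n^{ak}$ indices, and $\mathcal T$ has at most $(|Z|+1)^{ak}\le n^{a^2k}$. Lemma B.2 therefore supplies $z$ and $z'$, and gives $|T'_j|\le n^{2-j}|Z|$.

After the deletion in (iv), count the pairs $(B',x)\in U(v)\times T'_j$ with $x\in\partial B'$. This gives
$$|R_{j+1}(v)|\,n^{-l-1}|V|\le n^{-l}|V|\,n^{-4}|T'_j| .$$
Thus $|R_{j+1}(v)|\le n^{-j-1}|Z|$, which proves the third invariant. In particular $R_a(v)=\emptyset$.

Now let $x\notin Q(v)$, and choose $j$ with $x\in R_j(v)\setminus R_{j+1}(v)$. Then $x\in T'_j$, so $x$ failed the count in (iv). Since $U(v)$ only shrinks afterwards, $|U(v,x)|\le n^{-l-1}|V|$. This proves the second invariant.

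**Length.** Lemma B.1 gives $\sum_{B'\in V}|\partial B'\cap T'_j|\le n^{-5}|V||T'_j|$, so $|V'|\le|V|/n$. Hence there are at most $k+1$ passes, each running step 2 at most $k+1$ times.

The *transcript* lists the tuples $z'$, delimited by bits that record the branches taken in (iii) and step 3. The transcript and the tuples $z$ together have $O(k^3a^3)=O(d^6d_*^3)$ letters.

**Replay.** The procedure uses $B$ and $v^*$ only to choose $z$, $z'$ and the branches. So $\mathcal G$ and the transcript determine every $V$, $\pi$, $\mathcal R$ and $T'_j$, and the functions $U(\cdot)$ and $Q(\cdot)$. Given the tuples $z$ as well, they determine every $T_j$.

Finally, (i) and (ii) show that in each completed run of step 2,
$$\textstyle\bigcup_j(T_j\setminus T'_j)\ \text{ contains every sample point of }Q(v^*)\text{ and no early point.}\tag{2}$$

### B.3 All levels

Let $n_i=(20a)^{2^i}$, and let $L\ge1$ be least with $n_L^k\ge|\mathcal B|$. Then $L\lesssim\log\log(16|\mathcal A|)$.

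Start from $(\mathcal G_L,B_L)=(\mathcal B,B)$. For $i=L,\dots,1$, run B.2 on $(\mathcal G_i,B_i)$ with $n=n_i$, and call the output $(\mathcal G_{i-1},B_{i-1})$. This is legitimate because $|\mathcal G_{i-1}|\le n_i^{k/2}=n_{i-1}^k$.

The code $w$ contains:

- all the transcripts, with early points given by their indices;
- the position of $B_0$ in $\mathcal G_0$, which takes $O(k\log a)$ bits;
- for each level, the times of the at most $k$ ghosts recorded in its last pass.

The word $\sigma$ contains the transcripts and the tuples $z$. Both $w$ and $\sigma$ have at most $K$ letters.

Let $Q_i$ be the function $Q$ from the last pass of level $i$, and let $v_{i,s}$ be the tuple of ghosts recorded in that pass before time $s$. Define
$$\Gamma(w[s])=B_0\cup\bigcup_{i=1}^LQ_i(v_{i,s}).$$
Define $\Delta(\sigma)$ as the union of all the sets $T_j\setminus T'_j$ from the last passes. By the replay property, these are functions of $w[s]$ and $\sigma$ alone. Strings that cannot be decoded map to $\emptyset$.

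Property (c) follows from (2).

For (a), suppose $y_s\in B\setminus\Gamma_s$. Then $y_s\notin B_0$, so $y_s\in B_i\triangle B_{i-1}$ for some $i$. Also $y_s\notin Q_i(v_{i,s})$, so this query was recorded in the last pass of level $i$. There are at most $kL\le K$ such queries.

For (b), suppose $x_s\in\Gamma_s\setminus(B\cup\Delta(\sigma))$. By (2), $x_s$ lies in no set $Q_i(v^*)$ arising in a last pass. Hence $x_s\in B_0\setminus B$, so $x_s\in B_i\triangle B_{i-1}$ for some $i$. Again this query was recorded.

For (d), use a simpler procedure at each level. While some sample point $x$ lies in $\partial B_i$, list it, replace $V$ by $\{B'\in V:x\in\partial B'\}$, and round again. This happens at most $k$ times, since each step divides $|V|$ by at least $n^5$. Then output $\pi(V)$ and $\pi(B_i)$. The resulting $B_0$ agrees with $B$ on the sample and is described by at most $K$ letters. A leading bit tells $\Delta$ which of the two kinds of word it is reading. ∎

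## C Proof of Theorem 3.2

**Lemma C.1.** *With probability at least $1-\alpha/3$, for all $0\le\tau<t$ and $B\in\mathcal B$,*
$$N_{\tau,t}(B)+\Lambda_{\tau,t}(B)\lesssim N_{0,\tau}(B)+h_{\tau,t}+\kappa_t .$$

*Proof.* By (d), $N_{\tau,t}(B)\le3N_{0,\tau}(B)+h_{\tau,t}$. It remains to bound $\Lambda_{\tau,t}(B)$.

Generate ghosts $Y_s\sim P_s$ from i.i.d. uniform variables independent of $\mathcal F_\infty$, and reveal the $s$th uniform at time $s$. Given the enlarged past, $X_s$ and $Y_s$ are independent with law $P_s$. For fixed $\tau$ and a fixed code $w$, the set $\Gamma_s=\Gamma(w[s])$ is predictable. Let
$$\mathcal E=\sum_{0\le\tau<t}\frac{1}{2t^3(t+3)^K}\sum_w\ \prod_{\tau<s\le t}(3/2)^{1_{Y_s\in\Gamma_s}}\,(1/2)^{1_{X_s\in\Gamma_s}} .$$
With $p=P_s(\Gamma_s)$, each factor has conditional mean $(1+p/2)(1-p/2)\le1$. So $\mathbb E\mathcal E\le1$.

Fix $\tau,t,B$, and keep only the term of $\mathcal E$ whose code is supplied by Proposition 3.1. By (a), at least $\#\{s:Y_s\in B\}-K$ ghosts lie in their envelopes. By (b) and (c), at most $N_{\tau,t}(B)+h_{\tau,t}+K$ observations do. Therefore, on every outcome,
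$$\log(3/2)\sum_{\tau<s\le t}1_{Y_s\in B}\le\log\mathcal E+N_{\tau,t}(B)+h_{\tau,t}+O(K\log(2t)).$$
Take expectations given $\mathcal F_\infty$. The sum on the left becomes $\Lambda_{\tau,t}(B)$. By Jensen's and Markov's inequalities, with probability at least $1-\alpha/3$,
$$\mathbb E[\log\mathcal E\mid\mathcal F_\infty]\le\log\mathbb E[\mathcal E\mid\mathcal F_\infty]\le\log(3/\alpha).$$
This event does not depend on $\tau$, $t$ or $B$. ∎

We work on this event and spend a further $\alpha/3$ on each radius.

**The radius $r'_t$.** Fix a power of two $m$. Put
$$\ell=\log\big(3\log_2^2(4m)/\alpha\big),\qquad\ell_j=5d(j+1)+\ell .$$
Let $J\ge0$ be least with $m2^{-J}\le\ell_J$. Then $J\le\log_2m$, so $\ell_J\lesssim\kappa_m$.

For $j\le J$, use (F2) to choose an $\mathcal F_m$-measurable net $\mathcal N_j\subseteq\mathcal A$ of radius $m2^{-j}$ for the distance $N_{0,m}(A\triangle A')$. We have $|\mathcal N_j|\le e^{4d(j+1)}$, and we take $|\mathcal N_0|=1$. Given $A$, let $A_J\in\mathcal N_J$ be nearest to $A$, and let $A_{j-1}\in\mathcal N_{j-1}$ be nearest to $A_j$.

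Let $m<t\le2m$. Lemma C.1 gives
$$|S_{m,t}(A)-S_{m,t}(A_J)|\lesssim h_{m,t}+\kappa_t .$$

For $1\le j\le J$, the link $S_{m,t}(A_j)-S_{m,t}(A_{j-1})$ is one of $|\mathcal N_j|$ martingales. By Lemma C.1 its variation is at most
$$\Lambda_{m,t}(A_j\triangle A_{j-1})\lesssim m2^{-j}+h_{m,t}+\kappa_t .$$
Put $\lambda_j=\frac14\sqrt{\ell_j2^j/m}$. Minimality of $J$ gives $m2^{1-j}>\ell_{j-1}\ge\ell_j/2$, so $\lambda_j\le1/2$. The $\lambda_j$ grow by a factor of at least $\sqrt2$, so $\sum_j\lambda_j\le2$. By (F3) with $(\lambda_j,\ell_j)$, the link is
$$\lesssim\sqrt{\ell_jm2^{-j}}+\lambda_j(h_{m,t}+\kappa_t).$$
For the root, (F3) with $\lambda=\min(1/2,\sqrt{\ell_0/m})$ gives $|S_{m,t}(A_0)|\lesssim\sqrt{m\ell_0}+\ell_0$.

The total failure probability is at most $\sum_m\sum_{j\ge0}2e^{-d(j+1)-\ell}\le\alpha/3$. Summing along the chain,
$$\sup_A|S_{m,t}(A)|\lesssim\sqrt{m(d+\ell)}+h_{m,t}+\kappa_t .$$
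The left side is also at most $m$, and $\min(m,\log(1/\alpha))\le\sqrt{m\ell}$. So $\kappa_t$ may be replaced here by $K\log(2t)$.

For general $t$, add the first observation and the blocks $(m,2m\wedge t]$ with $m<t$. This gives $\sup_A|S_{0,t}(A)|\le tr'_t$.

**The radius $r''_t$.** For each $\tau$, use (F1) to fix an $\mathcal F_\tau$-measurable list of at most $(\tau+1)^d$ members of $\mathcal A$, one for each trace on $X_{1:\tau}$.

Fix $t$ and a power of two $u<2t$. For $s\in(eu,(e+1)u]$, let $A^u_s$ be the representative of $A$ in the list at time $eu$. Put
$$M_u(A)=\sum_{s\le t}\big(1_{X_s\in A^u_s}-P_s(A^u_s)\big).$$
Since $N_{0,eu}(A\triangle A^u_s)=0$, Lemma C.1 applied to each block gives
$$\sum_{s\le t}\big(1_{X_s\in A\triangle A^u_s}+P_s(A\triangle A^u_s)\big)\lesssim H_t(u). \tag{3}$$
In particular $|S_{0,t}(A)-M_{u_0}(A)|\lesssim H_t(u_0)$.

For $u<t$, the difference $M_u(A)-M_{2u}(A)$ is the final value of one of at most $(t+1)^{2d\lceil t/u\rceil}$ martingales, indexed by positions in the lists. Its variation is at most $t$, and by (3) it is $\lesssim H_t(u)+H_t(2u)$.

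Apply (F3) with $\ell$ a large constant multiple of $\kappa_tt/u$. Take a union bound over these martingales, over $t$ and $u$, and over dyadic $\lambda\in[1/(2t),1/2]$. Choosing the best $\lambda$, and using $\ell\lesssim H_t(u)$, gives
$$|M_u(A)-M_{2u}(A)|\lesssim\sqrt{\kappa_t(t/u)\big(H_t(u)+H_t(2u)\big)} .$$
For the one scale $u\in[t,2t)$, $M_u$ is a single martingale with variation at most $t\le H_t(u)$. The same argument gives $|M_u|\lesssim\sqrt{\kappa_t(t/u)H_t(u)}$.

The total failure probability is at most $\alpha/3$. Telescoping from any $u_0$ gives $\sup_A|S_{0,t}(A)|\le tr''_t$. ∎

## D Proofs of Theorems 3.3 and 3.4

**Theorem 3.3.** Since $\mathcal D_t$ increases with $t$, we have $h_{m,2m\wedge t}\le h_{m,2m}\le m$.

Condition on the multiset of the first $2m$ observations. This determines $\mathcal D_{2m}$, and the first $m$ observations form a uniformly random half. Suppose $D\in\mathcal D_{2m}$ contains $\nu$ of the $2m$ observations. Then $N_{m,2m}(D)-3N_{0,m}(D)>x\ge0$ requires $\nu>x$ and $N_{0,m}(D)<\nu/4$. Hoeffding's inequality for sampling without replacement bounds the probability of the latter by $e^{-\nu/8}$. Hence
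$$\mathbb P(h_{m,2m}>x)\le(2m+3)^Ke^{-x/8}.$$
Take $x=8(K\log(2m+3)+\ell)$ with $\ell=\log(3\log_2^2(4m)/\alpha)$, and sum over $m$. With probability at least $1-\alpha$, every $m$ satisfies
$$h_{m,2m}\le\min(m,x)\lesssim K\log(2m)+\sqrt{m\ell}.$$
Substituting into $r'_t$ proves the theorem. ∎

**Theorem 3.4.** Fix $t$, an interval $(\tau,\tau']\subseteq(0,t]$, a value $\lambda=\pm\log2$, and a code whose set of indices is $I$. For $x\in\mathcal X^I$, let $D_x$ be the value of $\Delta$ after substituting $x_r$ for each index $r$. With $0/0=0$, consider
$$\sum_{x\in\mathcal X^I}\ \prod_{s\in I}\frac{\mu(x_s)1_{X_s=x_s}}{P_s(x_s)}\ \prod_{s\in(\tau,\tau']\setminus I}\exp\big(\lambda1_{X_s\in D_x}-(e^\lambda-1)P_s(D_x)\big).$$
By successive conditioning, the term indexed by $x$ has mean at most $\prod_{s\in I}\mu(x_s)$. So the sum has mean at most $1$. By smoothness, the sum is at least $\xi^K$ times the second product evaluated at $x=X_I$.

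Apply Markov's inequality at threshold $4t^4(t+3)^K/\alpha$, take a union bound, and restore the at most $K$ omitted times. With probability at least $1-\alpha$, for all $t\ge1/\xi$, all $D\in\mathcal D_t$ and all $\tau<\tau'\le t$,
$$N_{\tau,\tau'}(D)\le2\Lambda_{\tau,\tau'}(D)+O(\kappa_t),\qquad\Lambda_{\tau,\tau'}(D)\le2N_{\tau,\tau'}(D)+O(\kappa_t).$$

Fix $u<2t$, and write $p_e=\Lambda_{eu,(e+1)u\wedge t}$ and $\rho_e=\sum_{e'<e}p_{e'}$. The last display gives
$$h_{eu,(e+1)u\wedge t}\le\sum_{x\in\mathcal X}\big(2p_e(x)-\rho_e(x)\big)_++O(\kappa_t).$$
For fixed $x$, every $p_e(x)$ is at most $b=u\mu(x)/\xi$. The summand vanishes once $\rho_e(x)\ge2b$, and the earlier blocks have total mass at most $3b$ at $x$. Its sum over $e$ is therefore at most $6b$. Summing over $x$,
$$H_t(u)\lesssim u/\xi+\kappa_tt/u .$$

If $\kappa_t>\xi t$, the theorem follows from $r_t\le1$. Otherwise $t\ge1/\xi$, and we take $u_0$ to be the least power of two that is at least $\sqrt{\kappa_t\xi t}$. Each of the $O(\log(2t))$ terms inside the minimum defining $r''_t$ is then $\lesssim\sqrt{\kappa_tt/\xi}$. ∎

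## E Proofs of the Lower Bounds

Both proofs write the i.i.d. law as a mixture of dependent processes. At each step the process splits a hidden string, emits one part at random, and keeps the other as its new hidden string. The kept strings determine a member of the class.

### E.1 Proof of Theorem 3.6

**The class.** Identify points of $[0,1]$, outside a countable set, with their binary digits. Let $T_0y$ and $T_1y$ consist of the even and odd digits of $y$. Call $y$ *generic* if its images under all finite compositions of $T_0$ and $T_1$, including the empty one, are distinct. Distinct compositions read distinct arithmetic progressions of digits, so almost every $y$ is generic. Images of generic points are generic.

Let $\mathcal A$ consist of the finite chains $\{y_1,\dots,y_t\}$ with $y_1$ generic and $y_{s+1}\in\{T_0y_s,T_1y_s\}$.

Suppose $x,x',x''$ occur in this order in a chain. By genericity, exactly one composition sends $x$ to $x''$, and none sends $x''$ to $x$. So every chain containing $x$ and $x''$ also contains $x'$, and no three points are shattered.

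**The process.** Let $Y_0$ be uniform, and let $b_1,b_2,\dots$ be independent fair bits. Set
$$X_s=T_{b_s}Y_{s-1},\qquad Y_s=T_{1-b_s}Y_{s-1}.$$
Given the bits, the $X_s$ read disjoint sets of digits of $Y_0$. Hence they are i.i.d. uniform. Validity under this law gives $L_t(A)\le0$ for all $t$ and $A$, with probability at least $1-\alpha$.

Now fix a generic value of $Y_0$ and use the natural filtration of $X$. The observations reveal the bits, so $P_s$ is uniform on $\{T_0Y_{s-1},T_1Y_{s-1}\}$. Thus $A_t=\{Y_1,\dots,Y_t\}\in\mathcal A$ has $\bar P_t(A_t)\ge1/2$. Validity under this law gives $U_t(A_t)\ge1/2$ for all $t$, with probability at least $1-\alpha$. Average over $Y_0$ and intersect the two events. ∎

### E.2 Proof of Theorem 3.5

**The class.** Let $q=100\cdot9^n$, and let $\mathcal X$ be the strings of length $3^n$ over $q$ letters, with uniform law $\mu$. Call a string *simple* if its letters are distinct. Write a string of length $3^{j+1}$ in thirds as $y=y^{(0)}y^{(1)}y^{(2)}$.

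A *chain* is a sequence $y_n,\dots,y_1$ with $y_n\in\mathcal X$ simple and $y_j\in\{y_{j+1}^{(1)},y_{j+1}^{(2)}\}$. It defines the set of simple strings in $\mathcal X$ that have some $y_j$ as a prefix. Let $\mathcal A$ be the class of these sets. Then $|\mathcal A|\le2^nq^{3^n}$, which gives $\log\log(16|\mathcal A|)\le4n$. Also $\mu(A)\le2q^{-3}<0.001$ for every $A\in\mathcal A$.

**Its dimension.** The strings of a chain begin with distinct letters, so each point of its set has a unique *level* $j$. We count traces on five simple strings. The nonempty traces whose points share one level are cut out by a single prefix. They form a laminar family, so there are at most $9$ of them.

In any other nonempty trace, take a point $z$ of highest level $i$ and a point $z'$ of lowest level $j<i$. Since $z$ is simple, the first letter of $z'$ occurs in $z$ exactly once. It does so at offset $\sum_{l=j}^{i-1}c_l3^l$, where $y_l=y_{l+1}^{(c_l)}$ and $c_l\in\{1,2\}$. The ternary digits of this offset reveal $i$, $j$ and every $c_l$. So $(z,z')$ determines $y_i,\dots,y_j$, and hence the trace.

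There are at most $20$ such pairs. The number of traces is at most $1+9+20<32$, so the VC dimension is at most $4$.

**The process.** Let $y_{n+1}$ be a uniform string of length $3^{n+1}$. It is simple with probability at least $1-9^{n+1}/(2q)>0.95$.

At time $s\le n$, put $j=n+1-s$ and toss a fair coin $b_s\in\{1,2\}$. Let $X_s$ be $y_{j+1}^{(b_s)}$, padded to length $3^n$ with fresh uniform letters, and set $y_j=y_{j+1}^{(3-b_s)}$. After time $n$, draw independently from $\mu$.

Given the coins, the observations use disjoint letters, so they are i.i.d. with law $\mu$. Validity under this law gives $L_t(A)\le\mu(A)$ for all $t$ and $A$, with probability at least $1-\alpha$.

Now fix a simple $y_{n+1}$ and use the natural filtration of $X$, which reveals the coins. Let $A^*$ be the set defined by the chain $y_n,\dots,y_1$. For $s\le n$, $P_s$ gives weight $1/2$ to a random padding of $y_j$. That padding is simple with probability at least $1-9^n/(2q)=0.995$. Hence $P_s(A^*)\ge0.4975$, and
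$$\bar P_t(A^*)-\mu(A^*)\ge0.49\min(1,n/t)\quad\text{for all }t.$$
Validity under this law gives $U_t(A^*)\ge\bar P_t(A^*)$ for all $t$, with probability at least $1-\alpha$. Average over $y_{n+1}$ and intersect the three events. ∎
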